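\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\mathbb{E}_{\beta}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Rmax}{R_{\max}}

\title{A Direct Proof of the Coverage--Noise Bound for\\ Exponential Reward Weighting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exponential reward weighting tilts a logging policy toward trajectories with high observed reward. Chidambaram et al.\ showed that, when the observations are noisy, the suboptimality of the tilted policy is at most a coverage cost plus a noise cost. Their proof introduces a second policy built from the true rewards, analyzes it by a variational principle, and bounds the total variation distance between the two policies. We give a proof that needs none of these steps. After the usual union bound, it is one line of inequalities, based on two facts: a policy's advantage has mean zero under that policy, and $1-x\le e^{-x}$. Adding Jensen's inequality gives both of their bounds against arbitrary comparators. The assumptions are unchanged, and the noise cost falls from $\Rmax(e^{2\epsilon/\lambda}-1)$ to $\Rmax(1-e^{-2\epsilon/\lambda})$.
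\end{abstract}

\section{Introduction}
A recommender can be fine-tuned offline by giving each logged trajectory the weight $\exp(\hat R/\lambda)$, where $\hat R$ is its observed reward and $\lambda$ is a temperature. The main theorem of \citet[Theorem 4.4]{source} bounds the suboptimality $\Delta$ of the policy $\pi_\lambda$ that this procedure targets. If true rewards lie in $[0,\Rmax]$, then with high probability
\begin{equation}\label{eq:source}
\Delta\;\le\;\lambda\log\frac1{p^\star}+\Rmax\bigl(e^{2\epsilon/\lambda}-1\bigr).
\end{equation}
Here $p^\star$ is the logging probability of an optimal trajectory, and $\epsilon$ is a uniform bound on the noise. Once the noise is bounded, the existing proof has three parts:

\begin{itemize}
\item \textbf{An auxiliary policy.} The tilt by the true rewards is shown to maximize a KL-regularized objective. This produces the coverage cost.
\item \textbf{Two partition functions.} The normalizers of the clean and noisy tilts are compared, to control the ratio of the two policies.
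\item \textbf{A transfer in total variation.} The ratio bound is turned into a distance bound and then into a value bound. This produces the noise cost.
\end{itemize}

We avoid all three by measuring rewards from the value of $\pi_\lambda$ itself. Let $u=(R^*-V^{\pi_\lambda})/\lambda$ be the scaled true advantage, and let $\Eb$ denote expectation under the logging policy $\pi_\beta$. Then $\pi_\lambda\propto\pi_\beta\,w\,e^u$, where the noise enters through a weight $w$ between $\kappa=e^{-2\epsilon/\lambda}$ and $1$. The advantage has mean zero under $\pi_\lambda$, so $\Eb[wue^u]=0$. Its maximum is $\Delta/\lambda$. Therefore
\begin{equation}\label{eq:line}
p^\star e^{\Delta/\lambda}\;\le\;\Eb[e^u]\;=\;\Eb[e^u(1-wu)]\;\le\;\Eb[e^{(1-w)u}]\;\le\;e^{(1-\kappa)\Delta/\lambda}.
\end{equation}
Taking logarithms and using $\Delta\le\Rmax$ on the right gives \eqref{eq:source}. Our contributions are as follows:

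\begin{itemize}
\item \textbf{A direct proof of the main theorem.} Both costs come from the single chain \eqref{eq:line}. It involves no auxiliary policy, no optimization over policies and no divergence between distributions.
\item \textbf{The comparator bounds from the same identity.} The identity $\Eb[wue^u]=0$ also proves Theorems 4.2 and 4.3 of \citet{source}, so all three of their theorems are recovered at full strength.
\end{itemize}

\section{Related Literature}

\textbf{Reward weighting with noisy rewards.} Exponentially weighted likelihoods appear in \citet{peters} and \citet{wang}. \citet{earlier} give noise bounds relative to the logging policy, and \citet{source} extend them to arbitrary comparators and to the optimal trajectory. The latter paper contains the only earlier proof of \eqref{eq:source} that we know. We take from it the model, the union bound and, up to a constant factor, the noise weight $w$. Additive bounds like Theorem~\ref{thm:additive} are familiar for softmax policies; see, for example, \citet[Lemma 5.5]{karbasi}. Their noise term does not decay with the temperature, so they do not give \eqref{eq:source} for large $\lambda$.

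\textbf{Stability of exponential tilts.} Changing scores by at most $\epsilon$ changes tilted probabilities, and hence expectations of nonnegative functions, by a factor of at most $e^{2\epsilon/\lambda}$. This is the analysis of the exponential mechanism by \citet{mt}. It could replace the total variation step in the existing proof, and it would also give the sharper constants stated below. That shortened route still requires the auxiliary policy, a separate guarantee for that policy, and the comparison of partition functions. The chain \eqref{eq:line} removes these as well.

\textbf{Potentials in online learning.} Our technique is adapted from prediction with expert advice \citep[Chapter 2]{cbl}. There one averages exponentiated regret under a prior, bounds the average below by one expert's term, and bounds it above using a linear term that the learner's weights make vanish. The analysis of Squint by \citet{squint} is a close example. In those arguments the cancellation controls the change in a potential between rounds. We apply it once, to the full advantage, and the mismatch in the weights becomes the noise cost. For general comparators we also use the elementary half of the variational formula of \citet{dv}, whose one-line proof is included.

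\section{Background}

\subsection{Problem Setting}
Fix a context $s$, which we omit from the notation. Let $\cT$ be the finite set of trajectories reachable from it. For horizon $T$ and catalog $\mathcal A$, we have $|\cT|\le|\mathcal A|^T$. A policy enters the analysis only through its distribution on $\cT$. The true reward is a function $R^*:\cT\to\mathbb R$, and the value of a policy $\pi$ is $V^\pi=\sum_\tau\pi(\tau)R^*(\tau)$. The logging policy is $\pi_\beta$, and $\Eb[f]=\sum_\tau\pi_\beta(\tau)f(\tau)$. For a comparator $\tilde\pi$, write
\[
\KL(\tilde\pi\,\|\,\pi_\beta)=\sum_{\tau:\,\tilde\pi(\tau)>0}\tilde\pi(\tau)\log\frac{\tilde\pi(\tau)}{\pi_\beta(\tau)},
\]
which is $+\infty$ if $\tilde\pi$ has mass outside the support of $\pi_\beta$.

\subsection{The Exponential Reward-Weighted Policy}
Given observed rewards $\hat R$ and a temperature $\lambda>0$, the policy under study is
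\begin{equation}\label{eq:tilt}
\pi_\lambda(\tau)\;\propto\;\pi_\beta(\tau)\exp\bigl(\hat R(\tau)/\lambda\bigr).
\end{equation}
Let $\tau^\star$ maximize $R^*$ over $\cT$. The coverage and the suboptimality are
\[
p^\star=\pi_\beta(\tau^\star),\qquad \Delta=R^*(\tau^\star)-V^{\pi_\lambda}\ge0 .
\]
We read $\log(1/p^\star)$ as $+\infty$ when $p^\star=0$.

\section{Theoretical Analysis}
The noiseless case shows the mechanism. Put $u=(R^*-V^{\pi_\lambda})/\lambda$. If $\hat R=R^*$, then $\pi_\lambda\propto\pi_\beta e^u$, so $\Eb[ue^u]=0$ and
\[
p^\star e^{\Delta/\lambda}\le\Eb[e^u]=\Eb[e^u(1-u)]\le1 .
\]
Hence $\Delta\le\lambda\log(1/p^\star)$. Noise only inserts a bounded weight into the term that vanishes.

We now state the noise model and the three results, numbered as in \citet{source}. The proofs are in Appendix~\ref{sec:proofs}.

\begin{assumption}[Sub-Gaussian Noise]\label{ass:noise}
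For each $\tau\in\cT$, the error $\xi(\tau)=\hat R(\tau)-R^*(\tau)$ has mean zero and satisfies $\E[e^{t\xi(\tau)}]\le e^{\sigma^2t^2/2}$ for all real $t$.
\end{assumption}

The errors may depend on one another in any way. Fix $\delta\in(0,1)$ and set
\[
\epsilon=\sigma\sqrt{2\log(2|\cT|/\delta)}.
\]
All three theorems hold on the same event, simultaneously for every $\lambda>0$.

\begin{theorem}[Comparator Bound with Additive Noise Cost]\label{thm:additive}
Under Assumption~\ref{ass:noise}, with probability at least $1-\delta$, all policies $\tilde\pi$ satisfy
\[
V^{\tilde\pi}-V^{\pi_\lambda}\le\lambda\KL(\tilde\pi\,\|\,\pi_\beta)+2\epsilon .
\]
\end{theorem}

This is the original statement. For bounded rewards, the noise cost can be made to decay with the temperature.

\begin{theorem}[Comparator Bound with Decaying Noise Cost]\label{thm:decay}
Under Assumption~\ref{ass:noise}, if $0\le R^*\le\Rmax$, then with probability at least $1-\delta$, all policies $\tilde\pi$ satisfy
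\[
V^{\tilde\pi}-V^{\pi_\lambda}\le\lambda\KL(\tilde\pi\,\|\,\pi_\beta)+\Rmax\bigl(1-e^{-2\epsilon/\lambda}\bigr).
\]
\end{theorem}

The original noise cost is $\Rmax(e^{2\epsilon/\lambda}-1)$, simplified to $4\Rmax\epsilon/\lambda$ when $\lambda\ge2\epsilon$. Both forms follow by putting $x=2\epsilon/\lambda$ in
\begin{equation}\label{eq:scalar}
1-e^{-x}\le x\le e^x-1\quad(x\in\mathbb R),\qquad\quad e^x-1\le(e-1)x\le2x\quad(0\le x\le1),
\end{equation}
which are tangent and chord bounds for the exponential. The same substitution shows that the next result, the main theorem, implies \eqref{eq:source}.

\begin{theorem}[Coverage--Noise Bound]\label{thm:main}
Let $L=\log(1/p^\star)$. Under Assumption~\ref{ass:noise}, if $0\le R^*\le\Rmax$, then with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\Delta\le\lambda L+\Rmax\bigl(1-e^{-2\epsilon/\lambda}\bigr).
\end{equation}
The function $g(\lambda)=\lambda L+4\Rmax\epsilon/\lambda$ bounds the right side of \eqref{eq:main} for all $\lambda>0$, and that of \eqref{eq:source} for $\lambda\ge2\epsilon$. If $0<L<\infty$ and $\Rmax\epsilon>0$, its minimizer and minimum over $\lambda>0$ are
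\begin{equation}\label{eq:opt}
\lambda^\star=2\sqrt{\Rmax\epsilon/L},\qquad g(\lambda^\star)=4\sqrt{\Rmax\,\epsilon\,L}.
\end{equation}
\end{theorem}

The conditions before \eqref{eq:opt} say only that $\lambda^\star$ is a positive, finite temperature. The proof uses the reward range just once, to replace $\Delta$ by $\Rmax$ at the end. Before that replacement it gives $\Delta\le\lambda e^{2\epsilon/\lambda}L$, a bound that does not involve $\Rmax$.

\section{Conclusions and Limitations}
The coverage--noise bound can be proved without comparing the noisy policy to a clean one. Centering the true rewards at the value of the noisy policy gives a term of mean zero. Subtracting that term and applying $1-x\le e^{-x}$ produces both costs at once.

The simplification matters for Theorems~\ref{thm:decay} and~\ref{thm:main}. The original proof of Theorem~\ref{thm:additive} was already short, and we include that theorem because it takes only one more line. Like the original results, ours concern the exact tilt \eqref{eq:tilt} at a fixed context, and do not cover the error of fitting a model to a finite log. They are also upper bounds, so $\lambda^\star$ minimizes a guarantee and need not minimize the actual suboptimality.

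\appendix
\section{Proofs}\label{sec:proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

For $\sigma>0$, the Chernoff bound gives $\Pr(|\xi(\tau)|>\epsilon)\le2e^{-\epsilon^2/(2\sigma^2)}=\delta/|\cT|$. For $\sigma=0$, the noise vanishes almost surely. By a union bound, the event $\max_\tau|\xi(\tau)|\le\epsilon$ has probability at least $1-\delta$. We work on this event from now on, and restate each theorem on it. Define
\[
u(\tau)=\frac{R^*(\tau)-V^{\pi_\lambda}}{\lambda},\qquad
w(\tau)=e^{(\xi(\tau)-\epsilon)/\lambda},\qquad
\kappa=e^{-2\epsilon/\lambda},
\]
so that $\kappa\le w\le1$. The functions $we^u$ and $e^{\hat R/\lambda}$ differ by a positive factor that does not depend on $\tau$, so $\pi_\lambda\propto\pi_\beta we^u$. By the definition of $V^{\pi_\lambda}$, the mean of $u$ under $\pi_\lambda$ is zero. Hence
\begin{equation}\label{eq:zero}
\Eb[wue^u]=0 .
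\end{equation}
The proof of the main theorem in Appendix~\ref{sec:mainproof} can be read directly after this paragraph.

\subsection{Proof of Theorem~\ref{thm:additive}}

\noindent\textbf{Theorem~\ref{thm:additive}} (restated)\textbf{.}
\emph{Every $\tilde\pi$ satisfies $V^{\tilde\pi}-V^{\pi_\lambda}\le\lambda\KL(\tilde\pi\,\|\,\pi_\beta)+2\epsilon$.}

\begin{proof}
\textbf{Step 1 (lower bound).} We may assume that the divergence is finite. Restricting the sum to the support of $\tilde\pi$ and applying Jensen's inequality,
\begin{equation}\label{eq:jensen}
\log\Eb[e^u]\;\ge\;\log\E_{\tilde\pi}\Bigl[\frac{\pi_\beta}{\tilde\pi}\,e^u\Bigr]\;\ge\;\frac{V^{\tilde\pi}-V^{\pi_\lambda}}{\lambda}-\KL(\tilde\pi\,\|\,\pi_\beta).
\end{equation}

\textbf{Step 2 (upper bound).} By \eqref{eq:zero} and $1-u\le e^{-u}$,
\[
\kappa\,\Eb[e^u]\le\Eb[we^u]=\Eb[we^u(1-u)]\le\Eb[w]\le1 .
\]
Thus the left side of \eqref{eq:jensen} is at most $2\epsilon/\lambda$.
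\end{proof}

\subsection{Proof of Theorem~\ref{thm:decay}}

\noindent\textbf{Theorem~\ref{thm:decay}} (restated)\textbf{.}
\emph{If $0\le R^*\le\Rmax$, every $\tilde\pi$ satisfies $V^{\tilde\pi}-V^{\pi_\lambda}\le\lambda\KL(\tilde\pi\,\|\,\pi_\beta)+(1-\kappa)\Rmax$.}

\begin{proof}
By \eqref{eq:zero} and $1-wu\le e^{-wu}$,
\[
\Eb[e^u]=\Eb[e^u(1-wu)]\le\Eb[e^{(1-w)u}]\le e^{(1-\kappa)\Rmax/\lambda}.
\]
The last step uses $u\le\Rmax/\lambda$ and $0\le1-w\le1-\kappa$. Insert this bound in \eqref{eq:jensen}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:mainproof}

\noindent\textbf{Theorem~\ref{thm:main}} (restated)\textbf{.}
\emph{If $0\le R^*\le\Rmax$, then $\Delta\le\lambda L+(1-\kappa)\Rmax\le g(\lambda)$, where $g(\lambda)=\lambda L+4\Rmax\epsilon/\lambda$. For $\lambda\ge2\epsilon$, the right side of \eqref{eq:source} is also at most $g(\lambda)$. If $0<L<\infty$ and $\Rmax\epsilon>0$, the minimum of $g$ is given by \eqref{eq:opt}.}

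\begin{proof}
\textbf{Step 1 (the bound).} We may assume $p^\star>0$. Then
\[
p^\star e^{\Delta/\lambda}\;\le\;\Eb[e^u]\;=\;\Eb[e^u(1-wu)]\;\le\;\Eb[e^{(1-w)u}]\;\le\;e^{(1-\kappa)\Delta/\lambda}.
\]
The first inequality keeps only the term of $\tau^\star$, and the equality is \eqref{eq:zero}. The next inequality is $1-wu\le e^{-wu}$. The last uses $u\le\Delta/\lambda$, $\Delta\ge0$ and $0\le1-w\le1-\kappa$. Taking logarithms,
\[
\Delta\le\lambda L+(1-\kappa)\Delta\le\lambda L+(1-\kappa)\Rmax .
\]

\textbf{Step 2 (the temperature).} Both comparisons with $g$ follow from \eqref{eq:scalar} at $x=2\epsilon/\lambda$. The arithmetic--geometric mean inequality gives $g(\lambda)\ge4\sqrt{\Rmax\epsilon L}$, with equality exactly when $\lambda L=4\Rmax\epsilon/\lambda$, that is, when $\lambda=\lambda^\star$.
\end{proof}

\end{document}
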